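# The Price of Local Stability in Performative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal introduced local and global stability for mixtures of policies in performative reinforcement learning. Local stability can always be attained, and global stability can be attained approximately when the induced transition kernels lie within distance $\epsilon_P$ of a reference kernel. We ask how much global stability must be given up to obtain local stability. We determine the worst-case frontier between the two gaps, up to constants and a logarithm of the horizon on one term.

When $\epsilon_P=0$, one efficient algorithm drives both gaps to zero. For every $\epsilon_P>0$ the two notions conflict. With unrestricted rewards, a local gap below order $\epsilon_P/(1-\gamma)^3$ can force the largest possible order of global gap, $1/(1-\gamma)$. Above that threshold, a global gap of order $\epsilon_P/(1-\gamma)^2$ is attainable. With fixed rewards the conflict persists, and its normalised cost vanishes at long horizons exactly when $\epsilon_P=o((1-\gamma)^{5/4})$. The lower bounds hold for all mixtures, whatever the feedback or computation used to find them.

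## 1 Introduction

In performative reinforcement learning [MTR23], the rewards and transitions of an MDP depend on the deployed policy. If this dependence is discontinuous, there may be no policy that is optimal in its own environment. Mandal [Man26] therefore studies mixtures of policies and proposes two tests for them. A mixture is *locally* stable if no infinitesimal move towards a fixed policy helps on average. It is *globally* stable if no complete switch to a fixed policy helps on average. That paper gives one algorithm for each test and asks whether a single algorithm can achieve both guarantees.

This presupposes that a mixture with both guarantees exists, and there are good reasons to expect one. For a single policy, exact global stability implies exact local stability. For convex performative prediction, the first-order gap of a mixture bounds its global gap [FP26b]. Neither argument covers mixtures of policies, so we study two questions:

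1. Can local stability *exclude* global stability, in an environment where each is attainable separately?
2. If so, what is the best global gap compatible with a given local gap?

### 1.1 Overview of the main contributions

Let $H=1/(1-\gamma)$, and divide values and gaps by $H$. Suppose the environment moves transitions by at most $\epsilon_P$ and rewards by at most $\epsilon_r$. Our results involve three quantities:
$$\delta:=H\epsilon_P,\qquad \eta:=\epsilon_r+\delta,\qquad b:=\delta\eta\sqrt H .$$
The environment can move an occupancy measure by $O(\delta)$ and a value by at most $\eta$.

**(a) A fixed kernel causes no conflict.** We give an efficient algorithm whose two gaps are both $O(1/\sqrt T)$ when $\epsilon_P=0$, for any reward map (Theorem 2).

**(b) Any positive transition range causes a conflict.** On a chain with $O(H)$ states, every mixture with a small local gap has global gap $\Omega(\eta)$, although $O(\delta\eta)$ is attainable (Theorem 5). This answers the single-algorithm question of [Man26] negatively.

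**(c) The cost can far exceed the performative effect.** Local stability can force a global gap of order $\min\{1,b\}$ (Theorem 6). In particular, with fixed rewards, an environment that changes no policy's value by more than $O(H^{-1/4})$ can make every locally stable mixture lose a constant amount of value.

**(d) These are the only obstructions.** Theorems 3 and 4 give matching upper bounds, summarised in Table 1.

| Transition range | Allowed local gap $\ell$ | Best global gap in the worst case |
|---|---|---|
| $\epsilon_P=0$ | any $\ell>0$ | $0$ |
| $\epsilon_P>0$ | $0<\ell\lesssim b$ | $\min\{1,\ \eta+b\}$ |
| $\epsilon_P>0$ | $b\lesssim \ell\le cH\delta\eta$ | $\min\{1,\ \eta+b^2/\ell\}$ |
| $\epsilon_P>0$ | $\ell>4H\delta\eta$ | $\delta\eta$ |

*Table 1. The frontier up to constants. In the two middle rows, the upper bound carries a factor $\ln H$ on the term $\eta$.*

### 1.2 Related work

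**Performative prediction and its stability.** Stability was defined by Perdomo et al. [PZMH20]. Farina and Perdomo obtain stable mixtures from no-regret learning [FP26a] and from expected variational inequalities [FP26b]. The latter paper also shows that stable mixtures can fail to exist without convexity. Local stability is an expected variational inequality in the sense of Zhang et al. [ZAT+25]. Our lower bounds concern the *best* solution of that inequality.

**Performative reinforcement learning.** The closest work is [Man26]. In our units, it attains either a vanishing local gap or, by another algorithm, a global gap of $O(H\delta)$. Its survival chain shows that a global gap of order $\delta^2$ can be unavoidable. That obstruction applies equally to all mixtures, so it says nothing about the additional cost of local stability.

**Online learning and policy optimisation.** Per-state Hedge for online MDPs is due to Even-Dar et al. [EKM09]. Jin et al. [JLR+23] obtain external regret that grows linearly with the corruption of the transitions. Barakat et al. [BKP+26] show that gradient descent can have linear regret on hidden-convex losses, which is a failure of one particular algorithm.

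We use several standard ideas: approachability and fixed-point responses [Bla56, GGM08], the simulation lemma [KS02], the law of total variance for MDPs [AMK13], and the inner-product extractor [CG88].

## 2 Setting and notation

**MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite, with $|\mathcal A|\ge2$. The initial distribution is $\rho$, and $\Pi$ is the set of stationary policies. An MDP is a pair $M=(P,r)$ with rewards in $[0,1]$. We write $d^\pi_P$ for the normalised discounted occupancy measure and for its state marginal. The normalised value is $J_M(\pi)=\langle d^\pi_P,r\rangle$.

The unnormalised value, action-value and advantage functions are $V^\pi_M,Q^\pi_M,A^\pi_M$. We use the subscript $P,f$ when the reward is an arbitrary real function $f$. We abbreviate $f(s,p)=\sum_a p(a|s)f(s,a)$. The letters $c,C$ denote positive absolute constants.

**Gains.** The policy gradient theorem [SMSM99] and the performance difference lemma [KL02] give
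$$\mathsf L_M(\pi;p):=\frac{d}{dt}J_M\big(\pi+t(p-\pi)\big)\Big|_{t=0}=\sum_s d^\pi_P(s)A^\pi_M(s,p),\tag{1}$$
$$\mathsf G_M(\pi;\sigma):=J_M(\sigma)-J_M(\pi)=\langle d^\sigma_P,A^\pi_M\rangle.\tag{2}$$
A mixture is a finitely supported distribution on $\Pi$. For a mixture $\nu$, put $\mathsf G_M(\pi;\nu)=\mathbb E_{\sigma\sim\nu}\mathsf G_M(\pi;\sigma)$.

**Performative RL.** An environment map assigns an MDP $M(\pi)$ to each policy. The gaps of a mixture $\mu$ are
$$\mathsf L(\mu)=\max_{p\in\Pi}\mathbb E_{\pi\sim\mu}\mathsf L_{M(\pi)}(\pi;p),\qquad \mathsf G(\mu)=\max_{\sigma\in\Pi}\mathbb E_{\pi\sim\mu}\mathsf G_{M(\pi)}(\pi;\sigma).$$
In the notation of [Man26], $\mathrm{Gap}^{\rm loc}=H\mathsf L$ and $\mathrm{Gap}^{\rm glob}=H\mathsf G$.

**Assumption 1 (Bounded range).** For some reference MDP $\bar M=(\bar P,\bar r)$, every $M(\pi)$ lies in
$$\mathcal U=\{(P,r):P\in\mathcal P,\ \|r-\bar r\|_\infty\le\epsilon_r\},\qquad \mathcal P=\Big\{P:\max_{s,a}\|P(\cdot|s,a)-\bar P(\cdot|s,a)\|_1\le\epsilon_P\Big\}.$$

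Taking $\epsilon_r=1$ gives the bounded transition range assumption of [Man26]. Taking $\epsilon_r=0$ fixes the rewards. Throughout, $H\ge4$, $\epsilon_r\in[0,1]$ and $\delta\le1$. Except in Theorem 2, also $\delta>0$.

### 2.1 The stability frontier

**Definition 1 (Frontier).** For $\ell>0$ let
$$\Phi(\ell)=\sup\ \inf\{\mathsf G(\mu):\mathsf L(\mu)\le\ell\}.$$
The supremum is over all finite instances satisfying Assumption 1 with the given $\gamma,\epsilon_P,\epsilon_r$. The *price of local stability* is $\Phi(0^+)$.

**Theorem 1 (The frontier).**

(a) If $0<\ell\le cH\delta\eta$, then
$$c\min\Big\{1,\ \eta+\frac{b^2}{b+\ell}\Big\}\ \le\ \Phi(\ell)\ \le\ C\min\Big\{1,\ \eta\ln H+\frac{b^2}{b+\ell}\Big\}.$$
The upper bound holds for all $\ell>0$. Its factor $\ln H$ can be dropped when $\delta\le H^{-2}$.

(b) If $\ell>4H\delta\eta$, then $c\,\delta\eta\le\Phi(\ell)\le4\delta\eta$.

Substituting $\epsilon_r=1$ and $\epsilon_r=0$ gives the following.

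**Corollary 1 (Unrestricted rewards).** Every instance has a mixture with $\mathrm{Gap}^{\rm loc}=O(\epsilon_PH^3)$ and $\mathrm{Gap}^{\rm glob}=O(\epsilon_PH^2)$. In some instance, every mixture with $\mathrm{Gap}^{\rm loc}\le c\,\epsilon_PH^3$ has $\mathrm{Gap}^{\rm glob}\ge cH$.

**Corollary 2 (Fixed rewards).** If $\epsilon_r=0$, then
$$c\min\{1,\ \epsilon_PH+\epsilon_P^2H^{5/2}\}\le\Phi(0^+)\le C\big(\epsilon_PH\ln H+\epsilon_P^2H^{5/2}\big).$$
As $H\to\infty$, the price tends to zero if and only if $\epsilon_PH^{5/4}\to0$.

A large global gap also means lost value. Let $\pi^*$ be optimal for $\bar M$. Values move by at most $\eta$ (Lemma 4), so $\mu$ earns at least $\mathsf G(\mu)-2\eta$ less than deploying $\pi^*$ does. With $\epsilon_P=H^{-5/4}$ this gives the statement in contribution (c).

Proofs not given in the main text are in the appendix.

## 3 Both notions at once under a fixed kernel

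Equations (1) and (2) weight the same advantage function in two ways, and we can make the weights cancel. Given $p\in\Pi$, $\lambda>0$, $d\in\Delta(\mathcal S)$ and $q\in\Delta(\mathcal S\times\mathcal A)$, call $\pi$ *balanced* if
$$\big(d(s)+\lambda q(s)\big)\pi(a|s)=d(s)p(a|s)+\lambda q(s,a)\quad\text{for all }s,a.\tag{3}$$
Here $q(s)$ is the state marginal. Since $A^\pi_M(s,\pi)=0$, a balanced policy satisfies
$$\sum_s d(s)A^\pi_M(s,p)+\lambda\langle q,A^\pi_M\rangle=0\quad\text{for every }M.\tag{4}$$
If $d=d^\pi_{\bar P}$ and $q=d^\sigma_{\bar P}$, this says that $\mathsf L_M(\pi;p)+\lambda\mathsf G_M(\pi;\sigma)=0$ in every MDP with kernel $\bar P$.

Let $\pi_d$ be the solution of (3), set equal to $p$ at states where (3) is vacuous. Define
$$(\mathcal Td)(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}\bar P(s'|s,a)\,d(s)\pi_d(a|s).$$

**Definition 2 (Balanced Hedge).** Start with uniform $p_1,\sigma_1$ and $\lambda_1=1$. In round $t$, form $\mathcal T$ from $p_t$, $\lambda_t$ and $q=d^{\sigma_t}_{\bar P}$. Compute $d=\mathcal T^N\rho$ with $N=\lceil H\ln(2HT)\rceil$, and deploy $\pi_t=\pi_d$. Observe the induced reward $r_t$, put $\tilde M_t=(\bar P,r_t)$, and update
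$$p_{t+1}(a|s)\propto p_t(a|s)\exp\big(\alpha_1d^{\pi_t}_{\bar P}(s)Q^{\pi_t}_{\tilde M_t}(s,a)\big),\qquad \sigma_{t+1}(a|s)\propto\sigma_t(a|s)\exp\big(\alpha_2Q^{\sigma_t}_{\tilde M_t}(s,a)\big),$$
$$\lambda_{t+1}=\lambda_t\exp\big(\alpha_3[\mathsf G_{\tilde M_t}(\pi_t;\sigma_t)-\mathsf L_{\tilde M_t}(\pi_t;p_t)]\big).$$
The step sizes are $\alpha_3=1/(H\sqrt T)$, $\alpha_2=\alpha_3\sqrt{\ln|\mathcal A|}$ and $\alpha_1=\alpha_2\sqrt{|\mathcal S|}$.

**Theorem 2 (One efficient algorithm).** For any $\delta\ge0$ and any reward map, the uniform mixture $\hat\mu$ of $\pi_1,\dots,\pi_T$ satisfies
$$\mathsf L(\hat\mu)\le4H\delta+CH\sqrt{\frac{|\mathcal S|\ln|\mathcal A|}{T}},\qquad \mathsf G(\hat\mu)\le2\delta+CH\sqrt{\frac{\ln|\mathcal A|}{T}}.$$

Thus the positive half of Corollary 1 is attained with polynomially many arithmetic operations. If $\bar P$ is unknown, the kernel observed after any one deployment can replace it, at the cost of doubling $\epsilon_P$.

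## 4 Upper bounds on the frontier

The next definition reduces the construction of a mixture to a problem about a single policy.

**Definition 3.** A pair $(\ell,g)$ of nonnegative numbers is *answerable* if, for every policy $p$, mixture $\nu$ and weight $\lambda>0$, some $\pi\in\Pi$ satisfies
$$\mathsf L_M(\pi;p)+\lambda\mathsf G_M(\pi;\nu)\le\ell+\lambda g\quad\text{for all }M\in\mathcal U.$$

**Lemma 1.** Suppose $(\ell,g)$ is answerable. An online algorithm that knows $\mathcal U$ and observes the induced MDPs can produce, in $T$ deployments, a mixture with
$$\max\{\mathsf L(\hat\mu)-\ell,\ \mathsf G(\hat\mu)-g\}\le C(H+\ell+g)\sqrt{|\mathcal S||\mathcal A|\ln(|\mathcal A|T)/T}.$$

*Proof.* Both gains are $H$-Lipschitz in the comparator for the norm $\max_s\|\cdot\|_1$. Take a $1/T$-net $\mathcal N$ of $\Pi$ with $\ln|\mathcal N|=O(|\mathcal S||\mathcal A|\ln(|\mathcal A|T))$. Run Hedge with two experts for each $p\in\mathcal N$, whose gains are $\mathsf L_{M(\pi_t)}(\pi_t;p)-\ell$ and $\mathsf G_{M(\pi_t)}(\pi_t;p)-g$.

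Since $\mathsf L_M$ is affine in $p$, the first group of experts averages to one policy. The second group defines a mixture $\nu$. Let $\lambda$ be the weight of the second group divided by that of the first, and deploy the policy from Definition 3. Hedge's expected gain is nonpositive in every round. So each expert's total gain is at most the regret, which gives the bound. ∎

**Theorem 3 (Above the threshold).** The pair $(4H\delta\eta,\,4\delta\eta)$ is answerable.

**Theorem 4 (Any local tolerance).** For every $\ell>0$, the pair $(\ell,g)$ is answerable with $g=C\big(\eta\ln H+b^2/(b+\ell)\big)$. If $\delta\le H^{-2}$, one may take $g=C\eta$.

Both proofs impose (3) with *worst-case* occupancies $d$ and $q$. This gives the first-order errors a favourable sign and leaves only errors proportional to $\delta\eta$.

For Theorem 4, we read (3) as an implicit Euler step, in occupancy coordinates, of the flow $\dot\pi=p-\pi$. We follow these steps from $\pi^*$ towards $p$. If a step loses much value, then moving towards $p$ is harmful at that point in every $M\in\mathcal U$, and that point is our answer. If no step loses much value, then $p$ is itself nearly optimal.

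## 5 Lower bounds on the frontier

We use a two-objective version of the certificate argument in [Man26]. Fix $p,\sigma\in\Pi$ and $\lambda>0$, and put
$$F_M(\pi)=\mathsf L_M(\pi;p)+\lambda\mathsf G_M(\pi;\sigma).$$
Suppose that for each $\pi$ some $M\in\mathcal U$ has $F_M(\pi)\ge x$. Choose that MDP as $M(\pi)$. Averaging gives $\mathsf L(\mu)+\lambda\mathsf G(\mu)\ge x$ for every mixture $\mu$.

### 5.1 Two building blocks

Let $n=\lfloor H/2\rfloor$, $\kappa=\gamma^n$ and $\omega=\gamma/(1+\gamma)$. Then $n\ge H/3$, $\kappa\ge1/2$ and $\omega\in[3/7,1/2]$.

The initial state is a **lobby**. The process stays there with probability $\gamma$ and otherwise moves according to an exit distribution. The expected discount at the exit time is $\omega$. Assumption 1 lets the environment change the exit distribution by $\delta$ in $\ell_1$.

A **prize** is a state with a base $\beta\in[1/3,2/3]$ and a control $\zeta\in[-1,1]$. The environment chooses the control, and $\zeta=0$ in $\bar M$. A prize pays $\beta+\epsilon_r\zeta/3$ and repeats with probability $\gamma$. Otherwise it leads to an absorbing state, whose reward is $1$ with probability $\beta+\delta\zeta/3$ and $0$ with the remaining probability. Its normalised value is
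$$\beta+\eta_0\zeta,\qquad \eta_0:=\frac{(1-\omega)\epsilon_r+\omega\delta}{3}\in[\eta/7,\ \eta].$$
All other states pay $1/2$, including an absorbing *neutral* state.

In the next two instances the actions are $0$ and $1$. The local comparator $p$ always plays $1$, and the global comparator $\sigma$ always plays $0$.

### 5.2 The instances

**Definition 4 (Gated chain).** There are states $s_1,\dots,s_{2n}$ and two prizes with base $1/2$. Action $1$ leads to the neutral state. Action $0$ advances one step, with two exceptions. From $s_n$ it leads to the first prize or to $s_{n+1}$ with equal probability. From $s_{2n}$ it leads to the second prize.

In $\bar M$ the lobby exits to $s_1$. The environment may redirect a fraction $\tau\le\delta/2$ of this mass to $s_{n+1}$.

**Theorem 5.** On the gated chain there is an environment map satisfying Assumption 1 for which every mixture has
$$\mathsf L(\mu)+\lambda\mathsf G(\mu)\ge\lambda\eta/300,\qquad \lambda=\delta n/48 .$$

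The environment punishes a policy that often passes the first half of the chain. It also punishes one that almost never passes the whole chain. Any remaining policy passes the second half with constant probability, and the redirected mass exposes it.

**Definition 5 (Cipher chain).** Fix $\theta\in(0,1)$ and an integer $m$ with $4^n2^{-m/2}\le\theta$. A *key* is $x=(x_1,\dots,x_n)\in(\mathbb F_2^m)^n$. A state at stage $h\in\{1,\dots,n+1\}$ has the form
$$s_h=\big(x_h,\dots,x_n;\ (y_i,w_i,z_i)_{i<h}\big).$$
At a stage $h\le n$, action $a_h$ erases $x_h$ and appends a record $(y_h,w_h,z_h)$. Here $y_h$ is uniform in $\mathbb F_2^m$, and $w_h=\langle x_h,y_h\rangle+a_h \bmod 2$. The *damage bit* $z_h$ is drawn independently from $\mathrm{Bern}(\theta a_h)$.

Each state at stage $n+1$ is a prize. Its base is $2/3$ if all $z_i=0$, and $1/3$ otherwise. In $\bar M$ the lobby exits to stage $1$ with a uniform key. The environment may redirect a fraction $\tau\le\delta/2$ of this mass to one key.

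**Theorem 6.** There is an absolute constant $k_0$ with the following property. Let $k\in[k_0,n/2]$ be an integer, put $\theta=\delta\eta_0/(576\sqrt k)$, and suppose $\theta k\le1$. On the cipher chain there is an environment map satisfying Assumption 1 for which every mixture has
$$\mathsf L(\mu)+\frac{36n}{k}\,\mathsf G(\mu)\ge n\theta/5 .$$

The records encrypt the past actions, and the keys needed to read them are erased. The policy therefore cannot react to its own earlier randomisation. The environment can decrypt the trajectories that it redirects. On those it rewards random upward fluctuations in the use of action $1$, which makes that harmful action look locally attractive.

## 6 Conclusion and Future Work

Local stability is always attainable, but requiring it can rule out every mixture of good value. With unrestricted rewards, reducing $\mathrm{Gap}^{\rm loc}$ below order $\epsilon_P/(1-\gamma)^3$ can destroy the global guarantee altogether. With fixed rewards, the same happens once $\epsilon_P$ reaches order $(1-\gamma)^{5/4}$.

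Our results leave the following questions.

1. Is the factor $\ln H$ in Theorem 1 necessary? What is the exact shape of the frontier between $cH\delta\eta$ and $4H\delta\eta$?
2. The cipher chain has exponentially many states. Does the term $b$ persist with polynomially many?
3. Our algorithms use exact feedback, and Theorems 3 and 4 use a nonconstructive fixed point. Can the whole frontier be reached efficiently from trajectories?
4. Our hard maps are necessarily discontinuous, because for a continuous map Kakutani's theorem gives one policy with both gaps zero. How does the frontier depend on the size of the jumps?

# Appendix

## A Missing Proofs

We use the following notation. Let $\mathcal D(\pi)$ be the convex hull of the state occupancies $\{d^\pi_P:P\in\mathcal P\}$. For a fixed $p\in\Pi$ and $u\ge0$, let $\Pi_u$ be the compact convex set of policies
$$\pi(\cdot|s)=(1-v_\pi(s))\,p(\cdot|s)+v_\pi(s)\,\pi^*(\cdot|s),\qquad 0\le v_\pi(s)\le e^{-u}.$$
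Where $p$ and $\pi^*$ agree, set $v_\pi(s)=0$. Finally, put
$$\mathcal E(0)=4H\delta\eta,\qquad \mathcal E(u)=\frac{2b}{\sqrt{e^u-1}}\le\frac{2b}{\sqrt u}\quad(u>0).$$

### A.1 Balancing against the worst kernel

**Proof of Theorem 3.** Write $d^\nu_P=\mathbb E_{\sigma\sim\nu}d^\sigma_P$. Apply Lemma 2 with $\Pi'=\Pi$ and $\mathcal Q=\mathrm{conv}\{d^\nu_{P'}:P'\in\mathcal P\}$. Fix $M=(P,r)\in\mathcal U$ and put $B=A^\pi_M-A^\pi_{\bar M}$. The maximality of $q$ and Lemma 4(ii) give
$$\mathsf G_M(\pi;\nu)=\langle d^\nu_P,A^\pi_{\bar M}\rangle+\langle d^\nu_P,B\rangle\le\langle q,A^\pi_M\rangle+4\delta\eta .$$
Together with (5), this yields $\mathsf L_M(\pi;p)+\lambda\mathsf G_M(\pi;\nu)\le4H\delta\eta+4\lambda\delta\eta$. ∎

**Lemma 2 (Robust balancing).** Fix $p$ and $\lambda>0$. Let $\Pi'=\Pi_u$, or let $\Pi'=\Pi$ and $u=0$. Let $\mathcal Q\subseteq\Delta(\mathcal S\times\mathcal A)$ be nonempty, compact and convex. Suppose (3) has a solution in $\Pi'$ for all $d\in\Delta(\mathcal S)$ and $q\in\mathcal Q$.

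Then there are $\pi\in\Pi'$, $d\in\mathcal D(\pi)$ and $q\in\mathcal Q$ satisfying (3), such that $q$ maximises $\langle\cdot,A^\pi_{\bar M}\rangle$ over $\mathcal Q$ and
$$\mathsf L_M(\pi;p)+\lambda\langle q,A^\pi_M\rangle\le\mathcal E(u)\quad\text{for all }M\in\mathcal U.\tag{5}$$

*Proof.* Map $(\pi,d,q)\in\Pi'\times\Delta(\mathcal S)\times\mathcal Q$ to the product of three sets:

- the solutions in $\Pi'$ of (3) for the given $d,q$;
- the maximisers of $\sum_sd'(s)A^\pi_{\bar M}(s,p)$ over $d'\in\mathcal D(\pi)$;
- the maximisers of $\langle q',A^\pi_{\bar M}\rangle$ over $q'\in\mathcal Q$.

Each set is nonempty, compact and convex. The map $(\pi,P)\mapsto d^\pi_P$ is uniformly continuous, so $\mathcal D(\cdot)$ is Hausdorff continuous. By Berge's theorem and the continuity of (3), the correspondence has a closed graph. Kakutani's theorem gives a fixed point.

At the fixed point, fix $M=(P,r)\in\mathcal U$ and put $B=A^\pi_M-A^\pi_{\bar M}$. By (1) and (4), the left side of (5) equals
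$$\sum_s(d^\pi_P-d)(s)A^\pi_{\bar M}(s,p)+\sum_s(d^\pi_P-d)(s)B(s,p).$$
The first sum is nonpositive by the choice of $d$. The second is at most $\mathcal E(u)$ by Lemma 4(iii), since $d$ is an average of occupancies $d^\pi_{P'}$. ∎

**Lemma 3 (Simulation).** For $P,P'\in\mathcal P$, $\sigma\in\Pi$ and any real reward $f$,
$$|\langle d^\sigma_{P'}-d^\sigma_P,f\rangle|\le2\epsilon_P\|V^\sigma_{P,f}\|_\infty .$$

*Proof.* The Bellman equation for $P$ and the flow equation for $P'$ give $\langle d^\sigma_{P'}-d^\sigma_P,f\rangle=\gamma\langle d^\sigma_{P'},(P'-P)V^\sigma_{P,f}\rangle$. Each row of $P'-P$ has $\ell_1$ norm at most $2\epsilon_P$. ∎

**Lemma 4 (Perturbation errors).** Let $M=(P,r)\in\mathcal U$, $P'\in\mathcal P$, $\pi,\sigma\in\Pi$ and $B=A^\pi_M-A^\pi_{\bar M}$.

(i) $\|Q^\pi_M-Q^\pi_{\bar M}\|_\infty\le H\eta$ and $|J_M(\pi)-J_{\bar M}(\pi)|\le\eta$.

(ii) $|\langle d^\sigma_{P'}-d^\sigma_P,B\rangle|\le4\delta\eta$.

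(iii) $|\sum_s(d^\pi_{P'}-d^\pi_P)(s)B(s,p)|\le\mathcal E(0)$. If $\pi\in\Pi_u$, the bound $\mathcal E(u)$ also holds.

*Proof.* Put $\xi=r-\bar r+\gamma(P-\bar P)V^\pi_{\bar M}$, so that $\|\xi\|_\infty\le\eta$. Subtracting the Bellman equations gives $Q^\pi_M-Q^\pi_{\bar M}=Q^\pi_{P,\xi}$. This proves (i) and shows that $B=A^\pi_{P,\xi}$.

The performance difference lemma gives $V^\sigma_{P,B}=V^\sigma_{P,\xi}-V^\pi_{P,\xi}$, which has norm at most $2H\eta$. Lemma 3 now gives (ii).

For (iii), let $W$ be the value function of $\pi$ under $P$ for the reward $s\mapsto B(s,p)$. By Lemma 3 it suffices to bound $2\epsilon_P\|W\|_\infty$. Since $|B|\le2H\eta$, we have $\|W\|_\infty\le2H^2\eta$, which gives $\mathcal E(0)$.

Now let $\pi\in\Pi_u$ with $u>0$, and put $\mathrm{var}(s)=\sum_a\pi(a|s)B(s,a)^2$. Fix $s$, and write $v=v_\pi(s)$ and $D=B(s,p)-B(s,\pi^*)$. Since $B(s,\pi)=0$, we have $B(s,p)=vD$ and $B(s,\pi^*)=-(1-v)D$. Jensen's inequality gives $\mathrm{var}(s)\ge v(1-v)D^2$. Hence
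$$B(s,p)^2\le\frac{v}{1-v}\mathrm{var}(s)\le\frac{\mathrm{var}(s)}{e^u-1}.$$
Write $V=V^\pi_{P,\xi}$. By convexity, $(Q^\pi_{P,\xi})^2=(\xi+\gamma PV)^2\le H\eta^2+\gamma P(V^2)$. Therefore
$$\mathrm{var}(s)\le H\eta^2+\gamma\,\mathbb E[V(s_1)^2\mid s_0=s]-V(s)^2 .$$
Telescoping gives $\mathbb E\sum_h\gamma^h\mathrm{var}(s_h)\le H^2\eta^2$ from every starting state. By Cauchy–Schwarz, $\|W\|_\infty\le H\eta\sqrt{H/(e^u-1)}$, which gives $\mathcal E(u)$. ∎

### A.2 An arbitrary local tolerance

**Proof of Theorem 4.** Fix $p,\nu$ and the weight in Definition 3, which we now call $\Lambda$. Put
$$R(\pi)=J_{\bar M}(\pi^*)-J_{\bar M}(\pi),\qquad \mathsf L^+(\pi)=\max_{M\in\mathcal U}\mathsf L_M(\pi;p).$$
Call $\pi$ *$x$-good* if $\mathsf L^+(\pi)+\Lambda R(\pi)\le\ell+\Lambda x$. By Lemma 4(i), $\mathsf G_M(\pi;\nu)\le R(\pi)+2\eta$. It therefore suffices to find a $(g-2\eta)$-good policy.

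Start from $\pi^*\in\Pi_0$, which has $R(\pi^*)=0$, and apply Lemma 6 along increasing levels $u$. Let $x$ be the total cost of these phases. Either we find an $x$-good policy, or we reach some $\sigma\in\Pi_u$ at the last level with $R(\sigma)\le x$. Put $\iota=\ln(H/\delta)\ge1$. In the second case we can finish in either of two ways.

- If $u=\iota$, then (2) gives $|R(p)-R(\sigma)|\le He^{-\iota}=\delta$. Since $\mathsf L^+(p)=0$, the policy $p$ is $(x+\eta)$-good.
- If $\mathcal E(u)\le\ell$, then Lemma 5 with $\lambda=\Lambda$ gives an $(x+4\eta)$-good policy.

It remains to reach one of these endings at small cost.

*The case $\delta\le H^{-2}$.* Use one phase from $0$ to $\iota$, with $k=1$, $\lambda=H\delta$ and $K=6$. The hypothesis of Lemma 6 becomes $H^8\delta^4\le1$, which holds. The cost is $51\eta$.

*The case $\delta>H^{-2}$.* Here $\iota\le3\ln H$. For a phase from $u$ to $u'\le\iota$ and a real parameter $m\ge1$, choose
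$$k=\iota/u',\qquad \lambda=ke^{-m},\qquad K=\lceil2\iota/m\rceil .$$
Then $(\lambda/k)^Ke^{ku'}\le e^{-\iota}$, as required. Since $K\le2\iota/m+1\le3\iota$, the cost is at most
$$(8\iota/m+7)\,\eta+3e^mu'\mathcal E(u).\tag{6}$$

Put $u_0=\min\{1,4b^2/\ell^2\}$, $m_i=(4/3)^i$ and $u_i=u_0e^{8-8m_i}$. Let $I\ge1$ be least with $u_I\le1/(4H)$. Since $u_i\le e^{-i}$, we have $I=O(\iota)$.

For $i=I,\dots,1$, run a phase with parameter $m_i$ that ends at $u_{i-1}$. The first phase starts at $0$, and each later one starts at $u_i$. In each phase, the starting level has $\mathcal E\le2b/\sqrt{u_i}$. For the first phase this holds because $\mathcal E(0)=2b\sqrt{4H}$. Using $8m_{i-1}=6m_i$, the second term of (6) is at most
$$6b\,e^{m_i}u_{i-1}/\sqrt{u_i}=6b\sqrt{u_0}\,e^{4-m_i}.$$
Both $\sum_i1/m_i$ and $\sum_ie^{-m_i}$ converge. So we reach level $u_0$ at cost $O(\iota\eta+b\sqrt{u_0})$.

If $u_0<1$, then $\mathcal E(u_0)\le\ell$ and we stop. Otherwise, for each $u=1,2,4,\dots$ below $\iota$, run a phase from $u$ to $\min\{2u,\iota\}$ with $m=1+u/4$. By (6), its cost is
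$$O\Big((\iota/u+1)\eta+b\,\frac{ue^{u/4}}{\sqrt{e^u-1}}\Big).$$
These costs sum to $O(\iota\eta+b)$, and we reach level $\iota$.

In both cases the total cost is $O(\iota\eta+b\sqrt{u_0})$. Finally, $b\sqrt{u_0}=\min\{b,2b^2/\ell\}\le3b^2/(b+\ell)$. ∎

**Lemma 5 (One step).** Let $\sigma\in\Pi_u$, $q\in\mathcal D(\sigma)$ and $\lambda>0$. There are $\pi\in\Pi_u$ and $d\in\mathcal D(\pi)$ such that
$$\mathsf L^+(\pi)\le\lambda\big(R(\sigma)-R(\pi)+4\eta\big)+\mathcal E(u),\tag{7}$$
$$\sum_sd(s)v_\pi(s)^k\le\frac\lambda k\sum_sq(s)v_\sigma(s)^k\quad\text{for all real }k\ge1.\tag{8}$$

*Proof.* Put $q(s,a)=q(s)\sigma(a|s)$. For $\pi\in\Pi_u$, equation (3) reads $(d+\lambda q)v_\pi=\lambda qv_\sigma$ at each state. It always has a solution with $v_\pi\le v_\sigma$. So Lemma 2 applies with $\Pi'=\Pi_u$ and $\mathcal Q=\{q\}$.

Fix $M=(P,r)\in\mathcal U$. Under $P$, the value of $\sigma$ for the reward $A^\pi_M$ is $V^\sigma_M-V^\pi_M$, which has norm at most $H$. Lemmas 3 and 4(i) give
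$$\langle q,A^\pi_M\rangle\ge J_M(\sigma)-J_M(\pi)-2\delta\ge R(\pi)-R(\sigma)-4\eta .$$
Substituting into (5) proves (7).

For (8), fix a state. If $q(s)=0$, then $d(s)v_\pi(s)=0$. Otherwise put $z=d(s)/(\lambda q(s))$. Then
$$d(s)v_\pi(s)^k=\lambda q(s)v_\sigma(s)^k\,\frac{z}{(1+z)^k},$$
and the fraction is at most $1/k$ by Bernoulli's inequality. ∎

**Lemma 6 (One phase).** Let $0\le u<u'$, $k\ge1$, $\lambda>0$ and an integer $K\ge1$ satisfy $(\lambda/k)^Ke^{ku'}\le\delta/H$. Define the *cost*
$$\Gamma=K\big(4\eta+\mathcal E(u)/\lambda\big)+3\eta .$$
For each $\sigma\in\Pi_u$, either some policy is $(R(\sigma)+\Gamma)$-good, or some $\sigma'\in\Pi_{u'}$ has $R(\sigma')\le R(\sigma)+\Gamma$.

*Proof.* Put $\Delta=4\eta+\mathcal E(u)/\lambda$. If $\Lambda\ge\lambda$, then Lemma 5 with weight $\Lambda$ gives an $(R(\sigma)+\Delta)$-good policy. So assume $\Lambda<\lambda$.

Apply Lemma 5 with weight $\lambda$ a total of $K$ times, starting from $(\pi_0,d_0)=(\sigma,d^\sigma_{\bar P})$. Each output $(\pi_j,d_j)$ is the next input. Suppose that $R(\pi_j)>R(\pi_{j-1})+\Delta$ for some $j$, and take the first such $j$. By (7),
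$$\mathsf L^+(\pi_j)\le\lambda\big(R(\pi_{j-1})+\Delta-R(\pi_j)\big)\le\Lambda\big(R(\pi_{j-1})+\Delta-R(\pi_j)\big),$$
because the bracket is negative. Thus $\pi_j$ is $(R(\sigma)+j\Delta)$-good.

If there is no such $j$, then $R(\pi_K)\le R(\sigma)+K\Delta$. Let $\mathcal B=\{s:v_{\pi_K}(s)>e^{-u'}\}$. By (8) and Markov's inequality, $d_K(\mathcal B)\le\delta/H$. Hence some $P'\in\mathcal P$ has $d^{\pi_K}_{P'}(\mathcal B)\le\delta/H$.

Let $\sigma'$ equal $p$ on $\mathcal B$ and $\pi_K$ elsewhere, so that $\sigma'\in\Pi_{u'}$. In the MDP $(P',\bar r)$, equation (2) shows that the values of $\pi_K$ and $\sigma'$ differ by at most $H\,d^{\pi_K}_{P'}(\mathcal B)\le\delta$. Lemma 4(i) then gives $R(\sigma')\le R(\pi_K)+3\eta$. ∎

### A.3 Balanced Hedge

**Proof of Theorem 2.** *The fixed point.* We have
$$d(s)\pi_d(a|s)=\frac{d(s)^2p(a|s)+\lambda d(s)q(s,a)}{d(s)+\lambda q(s)},$$
with $0/0=0$. This is nondecreasing in $d(s)$, and its sum over $a$ is $d(s)$. Therefore
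$$\sum_a|d(s)\pi_d(a|s)-d'(s)\pi_{d'}(a|s)|=|d(s)-d'(s)|,$$
and $\mathcal T$ is a $\gamma$-contraction in $\ell_1$. The computed $d$ thus has $\|d-\mathcal Td\|_1\le2\gamma^N\le1/(HT)$.

The flow operator of the fixed policy $\pi_t$ is also a $\gamma$-contraction, and it maps $d$ to $\mathcal Td$. Hence $\|d-d^{\pi_t}_{\bar P}\|_1\le1/T$. By (4),
$$\mathsf L_{\tilde M_t}(\pi_t;p_t)+\lambda_t\mathsf G_{\tilde M_t}(\pi_t;\sigma_t)\le H/T.\tag{9}$$

*The three learners.* Hedge with $K$ experts, step size $\alpha$ and gains in intervals of length $G_t$ has regret at most $\ln K/\alpha+\frac\alpha8\sum_tG_t^2$ (see [Man26]).

The update of $\lambda_t$ is Hedge on two experts, whose gains are the two gains in (9). So each of them sums over $t$ to at most $CH\sqrt T$.

Applying the regret bound at each state and using $\sum_sd^{\pi_t}_{\bar P}(s)^2\le1$ gives, for every $p$,
$$\sum_t\big[\mathsf L_{\tilde M_t}(\pi_t;p)-\mathsf L_{\tilde M_t}(\pi_t;p_t)\big]\le CH\sqrt{T|\mathcal S|\ln|\mathcal A|}.$$
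Similarly, (2) gives, for every $\sigma$,
$$\sum_t\big[J_{\tilde M_t}(\sigma)-J_{\tilde M_t}(\sigma_t)\big]=\sum_sd^\sigma_{\bar P}(s)\sum_tA^{\sigma_t}_{\tilde M_t}(s,\sigma)\le CH\sqrt{T\ln|\mathcal A|}.$$

*The true kernels.* The MDPs $M(\pi_t)$ and $\tilde M_t$ have the same reward. Apply Lemmas 3 and 4(i) with reference $\tilde M_t$ and $\epsilon_r=0$. Values then differ by at most $\delta$, occupancies by at most $2\delta$ in $\ell_1$, and advantages by at most $2H\delta$. So global gains differ by at most $2\delta$ and local gains by at most $4H\delta$. Adding the bounds and dividing by $T$ proves the theorem. ∎

### A.4 The gated chain

**Proof of Theorem 5.** Put $X=\prod_{h\le n}\pi(0|s_h)$ and $Y=\prod_{h>n}\pi(0|s_h)$. With prize controls $\zeta_1,\zeta_2$,
$$J_M(\pi)=\frac12+\omega\kappa\eta_0\Big[\frac{1-\tau}2\big(\zeta_1X+\kappa\zeta_2XY\big)+\tau\zeta_2Y\Big].$$
In the direction $p-\pi$, the derivatives of $X$ and $Y$ are $-nX$ and $-nY$. The policy $\sigma$ has $X=Y=1$. Write $f=F_M(\pi)/(\omega\kappa\eta_0)$. We choose $(\tau,\zeta_1,\zeta_2)$ according to three cases.

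1. If $X\ge2\lambda/n$, choose $(0,-1,0)$. Then $f=\frac12\big(nX-\lambda(1-X)\big)\ge\lambda/2$.
2. Otherwise, if $XY\le\lambda/(6n)$, choose $(0,0,1)$. Since $\lambda\le n$,
$$f=\tfrac\kappa2\big(\lambda(1-XY)-2nXY\big)\ge\tfrac\kappa2(\lambda-3nXY)\ge\lambda/8 .$$
3. In the remaining case $Y>1/12$. Choose $(\delta/2,0,-1)$. In the same units as $f$, the local gain is at least $\delta nY/2\ge2\lambda$ and the global gain is at least $-1$. So $f\ge\lambda$.

In every case $F_M(\pi)\ge\omega\kappa\eta_0\lambda/8\ge\lambda\eta/300$. ∎

### A.5 The cipher chain

**Proof of Theorem 6.** Fix $\pi$, and put $\lambda=36n/k$ and $k_0=3456^2$. Let $\mathbb E^\pi_x$ denote expectation over the $n$ stages started from key $x$. For a function $f$ of the prize reached, put
$$\partial_x(f)=\frac d{dt}\mathbb E_x^{\pi+t(p-\pi)}f\,\Big|_{t=0},\qquad \Psi_x(f)=\partial_x(f)+\lambda\big(\mathbb E^\sigma_xf-\mathbb E^\pi_xf\big).$$
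Write $\mathrm{avg}_x$ for the average over a uniform key, and set $\partial=\mathrm{avg}_x\partial_x$ and $\Psi=\mathrm{avg}_x\Psi_x$. Unmarked probabilities and expectations refer to $\pi$ and a uniform key.

Regard the bases $\beta$ and controls $\zeta$ as functions of the prize. If $M$ redirects a fraction $\tau$ of the mass to $x$, then
$$\frac{F_M(\pi)}{\omega\kappa}=(1-\tau)\Psi(\beta+\eta_0\zeta)+\tau\Psi_x(\beta+\eta_0\zeta).\tag{10}$$
Since $\omega\kappa\ge1/5$, it suffices to make (10) at least $n\theta$.

*The policy cannot read its past.* We claim that $|\partial(\beta)|\le2n\theta$. Let $U(s)$ and $U(s,a)$ be the conditional expectations of $\beta$ under $\pi$. They lie in $[0,1]$, and
$$\partial(\beta)=\sum_{h=1}^n\mathbb E\big[\pi(0|s_h)\big(U(s_h,1)-U(s_h,0)\big)\big].$$
Fix all coordinates of $s_h$ except $x_h$. Let $s^{y,w}$ be the successor with new record $(y,w,0)$. It does not depend on $x_h$. Put $\psi(y)=U(s^{y,1})-U(s^{y,0})$. Then $U(s_h,1)-U(s_h,0)$ is within $\theta$ of the Fourier coefficient
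$$\hat\psi(x_h)=2^{-m}\sum_y(-1)^{\langle x_h,y\rangle}\psi(y).$$
By Parseval's identity and Cauchy–Schwarz, the average of $|\hat\psi(x_h)|$ over a uniform $x_h$ is at most $2^{-m/2}$.

All the $x_i$ and $y_i$ are independent and uniform, whatever the policy. The other coordinates $(w_i,z_i)_{i<h}$ take at most $4^n$ values. Bounding the realised term by the sum over these values gives
$$\mathbb E|U(s_h,1)-U(s_h,0)|\le\theta+4^n2^{-m/2}\le2\theta .$$
This proves the claim. Let $\mathsf D$ be the event that some damage bit equals $1$. Since $\sigma$ causes no damage,
$$\Psi(\beta)\ge-2n\theta+\lambda\Pr(\mathsf D)/3.\tag{11}$$

Let $N=\sum_ha_h$ be the number of plays of action $1$.

*Case 1: $\Pr(N\ge k)\ge1/2$.* Summing over the time of the first damage,
$$\Pr(\mathsf D)=\theta\,\mathbb E\sum_h\mathbf 1\{a_h=1,\ z_i=0\text{ for all }i<h\}\ge\theta k\big(\tfrac12-\Pr(\mathsf D)\big).$$
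Since $\theta k\le1$, this gives $\Pr(\mathsf D)\ge\theta k/4$. By (11), $\Psi(\beta)\ge n\theta$. So the reference MDP suffices.

*Case 2: $\Pr(N<k)>1/2$.* Consider the martingale $Z_h=\sum_{i\le h}(a_i-\pi(1|s_i))$. Let $h^*$ be the first time that $|Z_h|\ge2\sqrt k$, or $n$ if there is none. Given the key $x$, the prize determines every action and every earlier state. Hence
$$\zeta_x:=\frac{Z_{h^*}}{3\sqrt k}\in[-1,1]$$
is a valid choice of controls. We set it to $0$ at prizes that are unreachable from $x$.

Keep this function fixed, and run $\pi+t(p-\pi)$. The increments of $Z$ then have conditional means $t(1-\pi(1|s_h))$. Differentiating at $t=0$ gives
$$\partial_x(\zeta_x)=\frac1{3\sqrt k}\,\mathbb E^\pi_x\sum_{h\le h^*}\big(1-\pi(1|s_h)\big)=\frac1{3\sqrt k}\,\mathbb E^\pi_x\sum_{h\le h^*}(1-a_h).$$

Let $h'$ be the time of the $k$-th play of action $1$, or $n$ if there is none. Under $\pi$,
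$$\mathbb EZ_{h'}^2\le\mathbb E\sum_{h\le h'}\pi(1|s_h)=\mathbb E\sum_{h\le h'}a_h\le k .$$
Doob's maximal inequality gives $\Pr(\max_{h\le h'}|Z_h|\ge2\sqrt k)\le1/4$. So with probability at least $1/4$, both $N<k$ and $h^*=n$. On this event, action $0$ is played at least $n/2$ times. Since $|\zeta_x|\le1$ and $k\ge k_0$,
$$\mathrm{avg}_x\Psi_x(\zeta_x)\ge\frac n{24\sqrt k}-2\lambda\ge\frac n{48\sqrt k}.$$

Put $\tau=\delta/2$, and consider two MDPs for each key $x$. The first redirects nothing and uses the controls $-\zeta_x$. The second redirects a fraction $\tau$ to $x$ and uses the controls $\zeta_x$. Average (10) over these two with weights proportional to $1-\tau$ and $1$, and then over $x$. The terms $\Psi(\zeta_x)$ cancel, leaving
$$\Psi(\beta)+\frac{\tau\eta_0}{2-\tau}\,\mathrm{avg}_x\Psi_x(\zeta_x)\ge-2n\theta+\frac{\delta\eta_0n}{192\sqrt k}=n\theta .$$
At least one of these MDPs attains the average. ∎

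### A.6 The frontier

**Proof of Theorem 1.** *Upper bounds.* For (b), apply Lemma 1 to Theorem 3 and let $T\to\infty$. For (a), do the same with Theorem 4 at tolerance $\ell/2$, and use $\mathsf G(\mu)\le1$.

*Lower bound in (a).* If $\ell\le cH\delta\eta$ with $c$ small enough, Theorem 5 gives $\Phi(\ell)\ge\eta/600$. Put $\varphi=\min\{1,b,b^2/\ell\}$. Since $b^2/(b+\ell)\le\min\{b,b^2/\ell\}$, it remains to show that $\Phi(\ell)=\Omega(\varphi)$.

Let $k=\lfloor(c_1\varphi/(\delta\eta))^2\rfloor$, where $c_1\le1/3$ is an absolute constant chosen below. If $k<k_0$, then $\varphi=O(\delta\eta)=O(\eta)$, and the previous bound suffices. Otherwise,
$$c_1\varphi/2\le\delta\eta\sqrt k\le c_1\varphi .$$
From $\varphi\le b$ we get $k\le c_1^2H\le n/2$. From $\varphi\le1$ we get $\theta k\le1$. So Theorem 6 applies. Moreover, for an absolute constant $c_2$ independent of $c_1$,
$$n\theta\ge\frac{c_2H\delta\eta}{\sqrt k}\ge\frac{c_2b^2}{c_1\varphi}\ge\frac{c_2}{c_1}\,\ell .$$
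Choose $c_1\le c_2/10$, so that $\ell\le n\theta/10$. Every mixture with $\mathsf L(\mu)\le\ell$ then has $\mathsf G(\mu)\ge k\theta/360=\Omega(\varphi)$.

*Lower bound in (b).* Use the actions $\pm1$, and let the environment choose a sign $\chi$. The reference MDP corresponds to $\chi=0$. Under action $a$, the lobby exits to a state $s$ with probability $(1+\chi\delta a)/2$, and otherwise to the neutral state. At $s$, action $a'$ leads to a prize with base $1/2$ and control $\chi a'$.

If $X$ and $Y$ are the mean actions at the lobby and at $s$, then
$$J_M(\pi)=\tfrac12+\tfrac12\omega\gamma\eta_0\,(\chi Y+\delta XY).$$
Choose $\chi$ with $\chi Y\le0$, so that the deployed policy has value at most $1/2$. For either sign, the values of the two constant policies average to $\frac12+\frac12\omega\gamma\eta_0\delta$. Hence every mixture has $\mathsf G(\mu)\ge\frac12\omega\gamma\eta_0\delta\ge c\,\delta\eta$. ∎
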